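# Prescribed-time Control of Underactuated Euler–Lagrange Systems without Detours: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which smooth Euler–Lagrange systems, with any number of unsaturated inputs, can follow every path by every deadline with arbitrarily small errors in position and in path length. The endpoints range over an open dense set of configurations. The answer is a finite recursion of convex cones computed from the inertia and input matrices. If the test fails, there is an open set on which braking and fast rest-to-rest transfers require detours, for which lower bounds are proved. If it succeeds, a smooth, model-based, memoryless feedback brings the system exactly to rest at the deadline. The feedback works for initial positions near the start of the path and for any preassigned bounded set of initial velocities. It avoids fixed obstacles and rejects bounded matched disturbances of unknown size with bounded input. Within the open set where the test succeeds, an event-triggered controller makes the position converge even under unmatched disturbances. For an underactuated system, no controller can guarantee the same for the full state.

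## I. Introduction

A prescribed-time controller (PTC) reaches its target at an instant chosen by the user [1]. For Euler–Lagrange systems, Shakouri and Assadian [2] obtain such controllers by compressing the time axis of a conventional infinite-time controller (ITC). Their nominal closed loop keeps the path of the ITC, and so inherits its obstacle avoidance. They also observe that bounded disturbances fade in the stretched time variable.

The construction in [2] needs one actuator per degree of freedom, since the forces that compensate for the change of clock point in arbitrary directions. Cranes, vehicles and arms with passive joints cannot produce these forces. In general they cannot follow a given path exactly at any speed. One can still ask them to follow it almost exactly, without travelling appreciably farther, and to stop on time. This paper identifies the systems that can.

The controllability of underactuated systems is usually studied through the symmetric products of Lewis and Murray [3]. Bullo and Lewis [4] give sufficient conditions and necessary conditions on the first level of products, with a gap when the relevant quadratic form is semidefinite. Systems with one missing input are treated in [5]. The cone of forces produced by vibration is studied in [6], and quadratic brackets are applied to the small-time controllability of general affine systems in [7]. On the feedback side, Coron [8] proves local finite-time stabilization under controllability and dimension hypotheses, and explicit small-time stabilizers for two vehicles appear in [9].

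The closest work is by Barbero-Liñán and Sigalotti [10], [11]. They iterate closed cones of symmetric products and obtain sufficient conditions for approximate open-loop tracking of the position. The recursion used below is, in substance, theirs. For position tracking alone it is not necessary, as an underwater vehicle in [11] shows. It turns out to be exactly the right condition once the length of the path is taken into account.

### A. Contribution of the paper

Throughout, the model is smooth, the input matrix has full column rank, and no input limit is imposed. The recursion takes at most $n-m$ steps for $n$ degrees of freedom and $m$ inputs. It produces a subspace $Z(q)\subset\mathbb R^n$ on an open dense set of *regular* configurations. The following results are proved.

1. If $Z\neq\mathbb R^n$ at a regular point, detours are unavoidable on an open set nearby (Theorem 1). Stopping from a certain velocity within distance $\rho$ takes a path of length at least $c/\rho$. A sufficiently fast rest-to-rest displacement of small size $s$, normal to $Z$, takes length at least $c\sqrt s$.
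2. The equality $Z=\mathbb R^n$ at all regular points is necessary and sufficient for PTCs to exist along all paths with regular endpoints, with arbitrarily small errors in position and length (Theorem 2). These PTCs are smooth, memoryless and semiglobal in the initial velocity, and they reject bounded matched disturbances of unknown size. Where $Z=\mathbb R^n$, they also convert a kinematic ITC into a PTC on compact sets of initial states (Corollary 1).
3. Where $Z=\mathbb R^n$, the position can be held in any shrinking tube despite locally bounded unmatched disturbances of unknown size. For $m<n$, convergence of the full state cannot be guaranteed under such disturbances (Theorem 3).

The controllers provide attractivity at the deadline. Lyapunov stability and operation after the deadline are not claimed.

### B. Notation

The symbol $|\cdot|$ denotes the Euclidean norm, $\mathbb I$ the identity, and $D$ differentiation in $q$. Smooth means $C^\infty$. The letters $c$ and $\bar c$ denote positive constants that may change from line to line. A convex cone is *pointed* if it contains no line.

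## II. Preliminaries

This section states the problem, defines the recursion, and develops the steering tools.

### A. Basic Formulations and Problem Statement

Let the open set $\Omega\subset\mathbb R^n$ be the obstacle-free region, and consider

$$M(q)\ddot q+C(\dot q,q)\dot q+g(q)=B(q)u+d. \tag{1}$$

All coefficients are smooth, $M$ is positive definite, $C$ is linear in $\dot q$, and $B$ is $n\times m$ of rank $m\ge1$. With $v=\dot q$, $Y=M^{-1}B$ and $G=-M^{-1}g$, the system reads

$$\dot v=\Gamma_q(v,v)+G(q)+Y(q)u+M^{-1}(q)d,$$

where $\Gamma_q$ is symmetric and bilinear. The disturbance is *matched* if $d=B(q)\delta(t)$.

A *motion* is a solution with $d=0$ and locally integrable input on an interval $[0,T)$, $T\le\infty$. It *comes to rest* if $v(t)\to0$ as $t\to T$. Its *length* is $L=\int|v|\,dt$ and its *excursion* is $\rho=\sup|q(t)-q(0)|$.

**Definition 1.** Let $K\subset\Omega\times\mathbb R^n$ be compact. A *PTC on $K$*, with deadline $\tau$ and target $q_d$, is a smooth feedback $u=h(\dot q,q,t)$ on a relatively open set $\mathcal W\subset\Omega\times\mathbb R^n\times[0,\tau)$ containing $K\times\{0\}$, with the following properties. For every initial state in $K$ and every matched disturbance with $\delta\in L^\infty$:

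1. the solution exists on $[0,\tau)$ and remains in $\mathcal W$, so it avoids the obstacles;
2. $(q,\dot q)\to(q_d,0)$ as $t\to\tau$;
3. $|u|\le\bar c+\|\delta\|_\infty$, with $\bar c$ independent of $\delta$ and of the initial state.

**Problem 1.** Find the systems for which every smooth reference $\gamma:[0,\tau]\to\Omega$, with endpoints in a fixed open dense set, admits for each $\varepsilon>0$ a PTC whose trajectories satisfy

$$\sup_{[0,\tau)}|q-\gamma|+\int_0^\tau|\dot q-\dot\gamma|\,dt<\varepsilon. \tag{2}$$

Inequality (2) implies that the lengths of $q$ and $\gamma$ differ by less than $\varepsilon$. It replaces the exact path invariance of [2].

### B. Reduction Strategy

Put $\Omega_0=\Omega$ and $Z_0(q)=\operatorname{im}Y(q)$. Suppose that $Z_k(q)$ is defined on an open set $\Omega_k$ and that the orthogonal projector $\Pi_k(q)$ onto $Z_k(q)^\perp$ is smooth there. Define a symmetric bilinear map $S^k_q$ and a quadratic map $\beta^k_q$ by

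$$S^k_q(v,v)=(D\Pi_k(q)v)v+\Pi_k\Gamma_q(v,v),\qquad \beta^k_q(z)=S^k_q(z,z)\quad(z\in Z_k(q)).$$

If $W$ is a smooth section of $Z_k$, differentiating $\Pi_kW=0$ gives

$$\beta^k(W)=\Pi_k\big(\Gamma(W,W)-DW\,W\big). \tag{3}$$

In particular, $\beta^k$ takes values in $Z_k^\perp$. Let $\mathcal C_k(q)$ be the closed convex cone generated by these values, and set

$$Z_{k+1}(q)=Z_k(q)\oplus\big(\mathcal C_k(q)\cap-\mathcal C_k(q)\big). \tag{4}$$

Let $\Omega_{k+1}$ consist of the points of $\Omega_k$ near which the projectors onto $Z_{k+1}$ and onto $\operatorname{span}\mathcal C_k$ are smooth.

**Definition 2.** Let $\ell=n-m$. The points of $\Omega_\ell$ are called *regular*. Write $Z=Z_\ell$, and let $\Omega_*$ be the open set of regular points at which $Z=\mathbb R^n$.

For computations, $\Pi_k$ can be replaced by any smooth matrix $P(q)$ with kernel $Z_k$. Indeed $P=P\Pi_k$, so the quadratic part of $\frac{d}{dt}(P\dot q)$, restricted to $Z_k$, is $P\beta^k$. The recursion therefore does not depend on the coordinates. It also does not involve $g$.

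**Lemma 1.** *The regular points form an open dense set. Near a regular point with $Z\ne\mathbb R^n$, the cone $\mathcal C_\ell(q)$ is pointed.*

*Proof.* By the Tarski–Seidenberg theorem, the two projectors that define $\Omega_{k+1}$ are semialgebraic functions of the finite-dimensional datum $(\Pi_k(q),S^k_q)$. The space of data splits into finitely many smooth submanifolds on which these functions are smooth [12]. The preimages of the submanifolds are locally closed and cover $\Omega_k$. Hence, in any nonempty open subset of $\Omega_k$, one of them has interior points, and such points lie in $\Omega_{k+1}$. This proves density.

If $Z_\ell\neq\mathbb R^n$ at a regular point, the dimension fails to increase at some step $k<\ell$. Dimensions are locally constant, so $Z_k=Z_{k+1}=\dots=Z_\ell$ nearby. Then $\mathcal C_\ell=\mathcal C_k$ is pointed by (4). ∎

The *reduced system* $\Sigma_k$ has state $y=(q,p)$ in the bundle $E_k=\{(q,p):p\perp Z_k(q)\}$ and equations

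$$\dot q=v,\qquad \dot p=S^k_q(v,v)+\Pi_kG,\qquad \Pi_kv=p. \tag{5}$$

Its input is the component of $v$ in $Z_k$. Write $\pi_k(q,v)=(q,\Pi_kv)$. Differentiating $\Pi_{k+1}\Pi_k=\Pi_{k+1}$ shows that if $y$ solves $\Sigma_k$, then $\hat y=(q,\Pi_{k+1}p)$ solves $\Sigma_{k+1}$ with the same velocity.

A *command* for $\Sigma_k$ is a law $v=\Phi(y,t)$ with $\Pi_k\Phi=p$ that is smooth on each of finitely many consecutive closed time intervals.

For $k=0$, write $v=p+Y(q)w$ with $w\in\mathbb R^m$. Under a matched disturbance, (1) becomes

$$\dot y=F(y,w),\qquad \dot w=a(q,v)+u+\delta, \tag{6}$$

with $F$ and $a$ smooth. The first equation is $\Sigma_0$, and its commands are the laws $w=\varphi(y,t)$. Gronwall's inequality gives the following fact.

**(P)** Suppose that the solutions of $\dot y=F(y,\varphi(y,t))$ from a compact set exist on $[0,T]$. Add to $\varphi$ an error that obeys a fixed bound and tends to zero in $L^1$. Then the state converges uniformly and the velocity converges in $L^1$, uniformly over the initial set.

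In the next two lemmas, all bundles are restricted to $\Omega_*$. The first uses the quadratic effect of fast inputs, as in [6], [10].

**Lemma 2 (Reset).** *Let $k<\ell$, and let $\Psi$ be a time-independent command for $\Sigma_{k+1}$. For every compact $K\subset E_k$ and $\eta>0$, some command for $\Sigma_k$ takes each $y\in K$ to within $\eta$ of*

$$R_\Psi(y)=(q,\Pi_k\Psi(\hat y)),$$

*with duration and path length less than $\eta$.*

*Proof.* The vector $X(y)=\Pi_k\Psi(\hat y)-p$ is orthogonal to $Z_k$ and is annihilated by $\Pi_{k+1}$. By (4), it belongs to $\mathcal C_k(q)$. The flow of $(0,X)$ fixes $\hat y$ and converges exponentially to $R_\Psi$. It suffices to approximate this flow at a fixed large time.

Near any point, $X$ is approximated as closely as desired by a finite sum of terms $\beta^k_q((\mathbb I-\Pi_k(q))z)$ with constant vectors $z$. Patch these sums with smooth cutoffs $\chi_i$ satisfying $\sum\chi_i^2=1$. On a compact neighborhood of the relevant orbits, $X$ is then uniformly close to a finite sum $\sum_j\beta^k_q(W_j(y))$, where each $W_j(y)\in Z_k(q)$ is smooth and compactly supported. By Gronwall's inequality and the Lie–Trotter formula, the flow is approximated by a finite composition of forward flows of the fields $(0,\beta^k(W_j))$.

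To realize one of these flows for time $s$, apply $v=p+\lambda W_j(y)$ for time $s/\lambda^2$. In the time variable $\lambda^2t$, the right-hand side of (5) is $(0,\beta^k(W_j))+O(1/\lambda)$ on compact sets. The length is $O(1/\lambda)$. Letting $\lambda\to\infty$ finishes the proof. ∎

**Lemma 3 (Steering).** *Let $K\subset\Omega_*\times\mathbb R^n$ be compact, and let $V(q,t)$ be a command for $\Sigma_\ell$, that is, a vector field that is piecewise smooth in time. Suppose that the solutions $\bar q$ of $\dot{\bar q}=V(\bar q,t)$ from the positions in $K$ remain in $\Omega_*$ on $[0,T]$. For every $v_1\in\mathbb R^n$ and $\varepsilon>0$, there is a command for $\Sigma_0$ whose solutions from $\pi_0(K)$ satisfy, with $\bar q(0)=q(0)$,*

$$\int_0^T|\dot q-\dot{\bar q}|\,dt<\varepsilon,\qquad |p(T)-\Pi_0(q(T))v_1|<\varepsilon.$$

*Proof.* We prove the statement for every $\Sigma_k$ by descending induction. For $k=\ell$, use $V$. Suppose that $\Phi$ works for $\Sigma_{k+1}$ with tolerance $\varepsilon/2$.

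Take a partition of $[0,T]$ with mesh $\Delta$ that contains the switching times of $\Phi$. Consider first an ideal process in $E_k$. At each node $t_j<T$, apply the exact reset $R_\Psi$ with $\Psi=\Phi(\cdot,t_j^+)$. Between nodes, use

$$v=p+(\mathbb I-\Pi_k)\Phi(\hat y,t).$$

The error $e=v-\Phi(\hat y,t)=p-\Pi_k\Phi(\hat y,t)$ vanishes after each reset. Its derivative is bounded independently of $\Delta$ as long as $|e|\le1$ and $\hat y$ stays in a fixed compact neighborhood of the orbits of $\Phi$. Hence $e=O(\Delta)$ during that time.

Resets do not move $\hat y$, so $\hat y$ solves $\Sigma_{k+1}$ with velocity $\Phi+e$. By Gronwall's inequality, $\hat y$ and $v$ stay within $O(\Delta)$ of their values under $\Phi$. For small $\Delta$ these estimates therefore hold on all of $[0,T]$.

At time $T$, apply one more reset, with $\Psi(q,\hat p)=\hat p+(\mathbb I-\Pi_{k+1})v_1$. After it,

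$$p-\Pi_kv_1=\hat p-\Pi_{k+1}v_1.$$

The ideal process thus meets both inequalities when $\Delta$ is small.

Fix such a $\Delta$. Replace each of the finitely many resets by a command from Lemma 2, taking its duration out of the adjacent interval. As $\eta\to0$, continuous dependence shows that the final state and the velocity in $L^1$ converge to those of the ideal process, uniformly on $\pi_k(K)$. ∎

The set of nonregular points can be crossed in free flight.

**Lemma 4 (Crossing).** *Suppose that $Z=\mathbb R^n$ at every regular point. Let $\gamma:[0,T]\to\Omega$ be smooth, with $\gamma(0)$ regular. For all $v_1$ and $\varepsilon>0$, some piecewise smooth $w(t)$ takes $\Sigma_0$ from $(\gamma(0),0)$ to within $\varepsilon$ of $\pi_0(\gamma(T),v_1)$, with $\int_0^T|\dot q-\dot\gamma|\,dt<\varepsilon$.*

*Proof.* Divide $[0,T]$ into intervals of small length $\Delta$. Suppose that at the node $t_j$ the position $q_j$ is regular and lies in a fixed compact neighborhood of $\gamma$.

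Consider the map that sends an initial velocity at $q_j$ to the position reached after time $\Delta$ with $u=0$. On bounded sets its derivative is $\Delta\,\mathbb I+O(\Delta^2)$, so it is open. By Lemma 1, some $v_j$ with $|v_j-\dot\gamma(t_j)|<\Delta$ has a regular landing point.

Lemma 3 with $V=0$ brings $y$ arbitrarily close to $\pi_0(q_j,v_j)$, with arbitrarily small duration and length. Since $w$ may jump in $\Sigma_0$, we can then select a velocity close to $v_j$ and follow the uncontrolled motion until $t_{j+1}$. The position reached is regular, and the interval contributes $O(\Delta^2)$ to $\int|\dot q-\dot\gamma|\,dt$.

The accumulated error is $O(\Delta)$, which also keeps all $q_j$ in the chosen neighborhood. End the last flight slightly early and use Lemma 3 once more to adjust $p$. ∎

## III. Main Results

Theorem 1 gives the obstruction, Theorem 2 solves Problem 1, and Theorem 3 treats unmatched disturbances. We first show how to turn approximate steering into exact arrival by feedback.

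A system $\dot x=f_0(x)+\sum u_if_i(x)$ is *strongly accessible* at $x_*$ if the ideal generated by $f_1,\dots,f_m$ in $\operatorname{Lie}(f_0,\dots,f_m)$ spans the tangent space at $x_*$. The following is Coron's theorem on generic linearizations, applied with time as an additional state. For analytic systems, see also Sontag [14].

**Lemma 5 ([13]).** *If a smooth control-affine system is strongly accessible at $x_*$, it has a smooth trajectory and input, defined near $t=\tau$ and passing through $x_*$ at $\tau$, whose linearization $(\mathsf A(t),\mathsf B(t))$ has the following property. The columns of the matrices*

$$\mathsf B_0=\mathsf B,\qquad \mathsf B_{j+1}=\dot{\mathsf B}_j-\mathsf A\mathsf B_j \tag{7}$$

*span the state space at $t=\tau$.*

**Lemma 6 (Terminal phase).** *System (1) is strongly accessible at $(q_d,0)$ for every $q_d\in\Omega_*$.*

*Whenever it is strongly accessible at $(q_d,0)$, there are $t_*\in(0,\tau)$, constants $c,\bar c$, and a smooth law $\varphi_*$ on $E_0\times(t_*,\tau)$ with the following property. For each $t_1\in(t_*,\tau)$ there is a nonempty open set $\mathcal T\subset E_0$ such that, if*

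$$y(t_1)\in\mathcal T,\qquad w=\varphi_*(y,t)+e(t),\qquad |e(t)|\le c\exp\!\Big(-\frac1{2(\tau-t)}\Big),$$

*then the solution of $\Sigma_0$ stays in a fixed compact set and $(q,v)\to(q_d,0)$ as $t\to\tau$. Moreover, $|v|$ and $|\frac d{dt}\varphi_*(y,t)|$ are at most $\bar c$.*

*Proof.* Let $\mathcal D$ be the module, over smooth functions near $(q_d,0)$, generated by the ideal of the input fields. It is closed under brackets and under bracketing with the drift $f_0=(v,\Gamma(v,v)+G)$. For $W^\uparrow=(0,W(q))$ we have

$$[W^\uparrow,f_0]=(W,\ast),\qquad [W^\uparrow,[W^\uparrow,f_0]]=2\big(\Gamma(W,W)-DW\,W\big)^\uparrow.$$

Suppose that all sections of $Z_k$ lift into $\mathcal D$, as they do for $k=0$. By (3) and the constant rank of $\operatorname{span}\mathcal C_k$, so do all sections of $Z_k+\operatorname{span}\mathcal C_k\supset Z_{k+1}$. If $q_d\in\Omega_*$, every $W^\uparrow$ therefore lies in $\mathcal D$. The first bracket supplies the remaining directions.

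For the second assertion, apply Lemma 5 to (6) in a chart, and call the trajectory $(y_*,w_*)$. From now on let $\mathsf A=F_y$ and $\mathsf B=F_w$ along it. The $y$-components $X_j$ and $w$-components $N_j$ of the matrices (7) for the full system obey

$$X_0=0,\qquad X_{j+1}=\dot X_j-\mathsf AX_j-\mathsf BN_j.$$

By induction, the columns of $X_j$ are combinations, with smooth coefficients, of the columns (7) for the reduced pair $(\mathsf A,\mathsf B)$. Hence, for some $J$, the reduced matrices $\mathsf B_0,\dots,\mathsf B_J$ span the $y$-space near $\tau$.

We use a weighted Gramian, a classical device for rapid stabilization [15]. Let $U(t,t')$ be the transition matrix of $\mathsf A$, put $s=\tau-t$, and define

$$P(t)=\int_t^\tau e^{\,1/s-1/(\tau-t')}\,U(t,t')\mathsf B(t')\mathsf B(t')^TU(t,t')^T\,dt'.$$

This matrix is bounded and satisfies

$$\dot P=\mathsf AP+P\mathsf A^T-\mathsf B\mathsf B^T+s^{-2}P. \tag{8}$$

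For $s\le1$, the weight is at least $e^{-1}$ on $[t,t+s^2/2]$. The $j$th derivative of $U(t,t')\mathsf B(t')$ at $t'=t$ is $\mathsf B_j(t)$. Taylor's formula and the equivalence of norms on polynomials of degree at most $J$ therefore give $P\ge c\,s^{2N}\mathbb I$ for small $s$, where $N=2J+1$.

Put $z=y-y_*$ and

$$\varphi_*=w_*-\mathsf B^TP^{-1}z,\qquad \sigma^2=z^TP^{-1}z.$$

Extend $\varphi_*$ beyond the chart by a fixed cutoff in $y$. We have $|z|\le\bar c\sigma$ and $|P^{-1}z|\le\bar cs^{-N}\sigma$. While these quantities and $e$ are small,

$$\dot z=(\mathsf A-\mathsf B\mathsf B^TP^{-1})z+O(s^{-2N}\sigma^2+|e|).$$

Together with (8), this gives

$$\tfrac d{dt}\sigma^2\le-s^{-2}\sigma^2+\bar c\,s^{-N}\sigma\,(s^{-2N}\sigma^2+|e|).$$

Let $b=\epsilon_0e^{-1/(4s)}$, so that $\frac d{dt}b^2=-b^2/(2s^2)$, and suppose $|e|\le b^2$. When $\sigma=b$, the last term above is at most $\bar cs^{-3N}b^3$. This is less than $b^2/(2s^2)$ for all small $s$ if $\epsilon_0$ is small. Thus the region $\sigma<b$ is forward invariant. Let $\mathcal T$ be its section at $t_1$.

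In this region, $z$, $w-w_*$ and $\dot z$ decay faster than every power of $s$. The matrix $P^{-1}$ and its derivative grow at most like a power of $1/s$. All assertions follow. ∎

The next step uses the funnel principle of Ilchmann, Ryan and Sangwin [16].

**Proposition 1.** *In the setting of Lemma 6, let $K\subset\Omega\times\mathbb R^n$ be compact. Suppose that a command for $\Sigma_0$ on $[0,t_1]$ takes $\pi_0(K)$ into $\mathcal T$. Then for every $\varepsilon>0$ there is a PTC on $K$ whose velocities differ from those of the command by less than $\varepsilon$ in $L^1(0,t_1)$. Its paths on $[t_1,\tau)$ have length at most $\bar c(\tau-t_1)$, with $\bar c$ as in Lemma 6.*

*Proof.* Write the command as a law for $w$. Cut it off outside a neighborhood of its orbits, and in short time intervals around its switching instants and before $t_1$. Switch on $\varphi_*$ smoothly just before $t_1$. This produces a smooth law $\varphi$ on $E_0\times[0,\tau)$ that equals $\varphi_*$ from $t_1$ onward. By (P), it still takes $\pi_0(K)$ into $\mathcal T$, with velocity error less than $\varepsilon/2$ in $L^1$.

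Let $e=w-\varphi(y,t)$, and fix $\psi_0>0$ with $|e|\le\psi_0/2$ on $K\times\{0\}$. Choose a smooth function $\psi:[0,\tau)\to(0,\psi_0]$ with $\psi(0)=\psi_0$ and $\int_0^{t_1}\psi\,dt$ small. On $[t_1,\tau)$, let $\psi$ be a small multiple of $\exp(-1/(2(\tau-t)))$. By (P) and Lemma 6, every solution of $\Sigma_0$ from $\pi_0(K)$ with $|e|\le\psi$ has the required path and limit.

Put $\xi=e/\psi$ and $\mathcal W=\{|\xi|<1\}$, and define

$$h=-a(q,v)+\varphi_yF(y,w)+\varphi_t+\dot\psi\,\xi-\frac{\xi}{1-|\xi|^2}. \tag{9}$$

Substitution in (6) gives

$$\psi\dot\xi=\delta-\frac{\xi}{1-|\xi|^2}.$$

Since $|\xi(0)|\le1/2$, it follows that

$$\frac{|\xi|}{1-|\xi|^2}\le\max\{1,\|\delta\|_\infty\}.$$

On each compact time interval the solution therefore stays in a compact subset of $\mathcal W$, so it exists on $[0,\tau)$. The remaining part of (9) is bounded independently of $\delta$, by compactness on $[0,t_1]$ and by Lemma 6 afterward. ∎

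We now turn to the converse.

**Theorem 1 (Forced detours).** *Every neighborhood of a regular point with $Z\ne\mathbb R^n$ contains an open ball $\mathcal O$ of such points for which the following statements hold at each $q_0\in\mathcal O$, with constants independent of $q_0$.*

1. *There is a unit vector $v_0\perp Z(q_0)$ such that every motion from $(q_0,v_0)$ that comes to rest satisfies $\rho L\ge c$.*
2. *Every motion of finite duration $T$ from rest at $q_0$ to rest at a point $q_1$ satisfies*
$$|\Pi_\ell(q_0)(q_1-q_0)|\le\bar c\,(T^2+L^2).$$

*No bound on the input is assumed.*

*Proof.* We omit the index $\ell$. By Lemma 1, the closed cone $\mathcal C(q)$ is pointed throughout a neighborhood. Each point of this neighborhood therefore admits a rational vector $\alpha$ with

$$|\Pi(q)\alpha|\ge1,\qquad |\beta_q(z)|\le\alpha\cdot\beta_q(z)\quad\text{for all }z\in Z(q). \tag{10}$$

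For fixed $\alpha$, these conditions are closed in $q$. By Baire's theorem, one $\alpha$ works on a closed ball. Let $\mathcal O$ be the concentric open ball of half the radius.

Consider a motion from $q_0\in\mathcal O$ with $\rho(1+L)\le c_0$, where $c_0$ is small. It stays in the closed ball. Put $p=\Pi v$ and $z=v-p$. Since $\Pi Y=0$, the input does not enter the equation for $p$:

$$\dot p=\beta_q(z)+A_q(v)p+\Pi G,\qquad A_q(v)=S_q\big((2\mathbb I-\Pi)v,\cdot\big).$$

The matrix $A_q(v)$ is linear in $v$, so its leading part can be removed by a change of variable:

$$\frac d{dt}\Big[\big(\mathbb I-A_{q_0}(q-q_0)\big)p\Big]=\beta_q(z)+O\big(\rho|\beta_q(z)|+\rho|v||p|+1\big).$$

Define

$$I(t)=|p(0)|+\int_0^t|\beta_q(z)|\,dt',\qquad \bar p(t)=\max_{[0,t]}|p|.$$

Integration gives

$$p(t)=p(0)+\int_0^t\beta_q(z)\,dt'+O\big(c_0I(t)+c_0\bar p(t)+t\big). \tag{11}$$

For small $c_0$, this implies $\bar p\le2I+\bar ct$. Suppose also that $|p(0)|\le\alpha\cdot p(0)$. Taking the scalar product of (11) with $\alpha$, using (10), and decreasing $c_0$ if necessary, we obtain

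$$\alpha\cdot p(t)\ge\tfrac12I(t)-\bar ct\ge\tfrac14\bar p(t)-\bar ct. \tag{12}$$

We also have

$$\int_0^tp\,dt'=\Pi(q_0)(q(t)-q_0)+O(\rho L). \tag{13}$$

For item 1, take $v_0=\Pi(q_0)\alpha/|\Pi(q_0)\alpha|$. Then $|p(0)|=1\le\alpha\cdot p(0)$. By (12), $\alpha\cdot p\ge1/8$ up to a fixed time $t_0>0$, so the motion cannot come to rest by $t_0$. Equation (13) now gives $t_0/8\le\bar c\rho(1+L)$. Thus $\rho(1+L)$ has a positive lower bound, whether or not it exceeds $c_0$. Since $\rho\le L$, we have $\rho(1+L)\le\sqrt{\rho L}+\rho L$, which proves the claim.

For item 2, $p$ vanishes at both ends, so (12) gives $\bar p\le\bar cT$. The claim follows from (13) and $\rho\le L$. If instead $\rho(1+L)>c_0$, then $L$ has a positive lower bound, and $|q_1-q_0|\le L\le\bar cL^2$. ∎

**Remark 1.** If $g=0$, no feedback makes a rest point over $\mathcal O$ prescribed-time stable in the sense of [2]. Such a feedback would stop the initial velocity $\eta v_0$ by time $\tau$, along a path whose length tends to zero with $\eta$. A linear change of time would then contradict item 1.

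**Theorem 2 (Necessary and sufficient condition).** *For system (1), the following statements are equivalent.*

1. *$Z(q)=\mathbb R^n$ at every regular point.*
2. *For all $\tau,\varepsilon,R>0$ and every smooth $\gamma:[0,\tau]\to\Omega$ with regular endpoints, there are a closed ball $K_0$ around $\gamma(0)$ and a PTC on $K_0\times\{|v|\le R\}$, with deadline $\tau$ and target $\gamma(\tau)$, whose trajectories satisfy (2) under every bounded matched disturbance.*
3. *If two regular points are joined by a smooth curve in $\Omega$ of length $L_0$, then for all $\tau,\varepsilon>0$ they are joined by a rest-to-rest motion of duration at most $\tau$ and length less than $L_0+\varepsilon$.*
4. *From every state with regular position, there are motions that come to rest with $\rho L$ arbitrarily small.*

*When these statements hold, item 2 also holds for a nonregular target, provided that (1) is strongly accessible at $(\gamma(\tau),0)$.*

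*Proof.* Assume item 1, and fix $\eta$ much smaller than $\varepsilon$ and than the distance from $\gamma$ to the complement of $\Omega$. Apply Lemma 6 with $q_d=\gamma(\tau)$. Choose $t_1$ so close to $\tau$ that $\gamma$ and all terminal paths have length less than $\eta$ on $[t_1,\tau)$. Select $(q_1,p_1)\in\mathcal T$, so that $|q_1-q_d|<\eta$. Choose $t_0\in(0,t_1)$ so that $\gamma$ has length less than $\eta$ on $[0,t_0]$.

Add to $\gamma$ on $[t_0,t_1]$ an affine function of time, of size and variation $O(\eta)$, so that the new curve runs from $\gamma(0)$ to $q_1$. Lemma 4 with $v_1=p_1$ gives an input $w(t)$ that follows this curve from $(\gamma(0),0)$ into $\mathcal T$, with velocity error less than $\eta$ in $L^1$. By continuity, the same input works from a neighborhood $\mathcal U$ of $(\gamma(0),0)$ in $E_0$.

On $[0,t_0]$, Lemma 3 with $V=0$ and $v_1=0$ takes $\pi_0(\{\gamma(0)\}\times\{|v|\le R\})$ into $\mathcal U$ along paths of length less than $\eta$. By continuity and compactness, this remains true when $\{\gamma(0)\}$ is enlarged to a small ball $K_0$.

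Concatenate the two commands and apply Proposition 1. The left-hand side of (2) is $O(\eta)$. This proves item 2 and the final assertion.

Item 2 implies item 3. Applied to a constant curve, it implies item 4.

Finally, suppose that item 1 fails. Item 1 of Theorem 1 contradicts item 4. With $q_0$ and $v_0$ as in that theorem, take $q_1=q_0+sv_0$ and $\tau=\varepsilon=s$. Item 3 and the second bound of Theorem 1 would give $s\le5\bar cs^2$, which is false for small $s$. ∎

The following corollary is the underactuated counterpart of the conversion in [2]. The ITC is kinematic, as is the negative gradient of a navigation function.

**Corollary 1 (From an ITC to a PTC).** *Let $V_0$ be a smooth vector field on $\Omega_*$ with an asymptotically stable equilibrium $q_d$. Let $K$ be a compact set of states whose positions lie in its basin, and let $\kappa:[0,\tau)\to[0,\infty)$ be a smooth increasing bijection. For every $\varepsilon>0$ there is a PTC on $K$, with deadline $\tau$ and target $q_d$, such that*

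$$|q(t)-\bar q(\kappa(t))|<\varepsilon\qquad(0\le t<\tau),$$

*where $\bar q$ is the orbit of $V_0$ from $q(0)$.*

*Proof.* Take a ball in $\Omega_*$, centered at $q_d$, of radius less than $\varepsilon/4$. Attraction is uniform on compact sets, so all curves $\bar q(\kappa(t))$ lie in this ball from some time $t_2<\tau$ onward. Choose $t_1>t_2$ so that the terminal paths of Lemma 6 also lie in it, and select $(q_1,p_1)\in\mathcal T$.

Apply Lemma 3 with $v_1=p_1$, taking $V=\dot\kappa V_0$ on $[0,t_2]$ and $V=-\lambda(q-q_1)$ on $[t_2,t_1]$. For large $\lambda$ and small tolerance, all solutions end in $\mathcal T$. Proposition 1 finishes the proof. ∎

The observation in [2] that a fast clock makes disturbances small does not require them to be matched. It leads to the following result.

**Theorem 3 (Unmatched disturbances).**

1. *Let $\gamma:[0,\tau)\to\Omega_*$ and $r:[0,\tau)\to(0,\infty)$ be continuous, and suppose that each closed ball with center $\gamma(t)$ and radius $r(t)$ lies in $\Omega_*$. There is an event-triggered state feedback with memory, independent of $g$, with the following property. For every initial state with $|q(0)-\gamma(0)|<r(0)$ and every locally bounded measurable $d:[0,\tau)\to\mathbb R^n$, the solution exists on $[0,\tau)$ and satisfies $|q(t)-\gamma(t)|<r(t)$. Each compact time interval contains finitely many events. In particular, $q\to q_d$ if $\gamma\to q_d$ and $r\to0$.*
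2. *If $m<n$, no nonanticipative controller achieves $(q,\dot q)\to(q_d,0)$ at time $\tau$ for all disturbances with $\|d\|_\infty\le\bar d$, however small $\bar d>0$ is.*

*Proof.* For item 1, put $\theta(q,t)=|q-\gamma(t)|/r(t)$. Choose positive times $\tau_j\uparrow\tau$, and define the compact sets

$$\mathcal K_j=\{(q,t):\theta(q,t)\le1-1/j,\ 0\le t\le\tau_j\},\qquad j\ge2.$$

The force-free system, with $g=d=0$, has the same set $\Omega_*$. Let $(q,t)\in\mathcal K_j$ and $|v|\le1$. Apply Lemma 3 to this system along the segment from $q$ to $\gamma(t)$, with $v_1=0$. By (P), the resulting $w$ can be replaced by a smooth function with the initial value determined by $v$ and with final value zero. Equation (6) then gives a smooth input $\bar u$ on $[0,1]$ whose force-free motion $(\bar q,\bar v)$ from $(q,v)$ satisfies

$$\theta(\bar q(s),t)<1\ \ (0\le s\le1),\qquad \theta(\bar q(1),t)<\tfrac12,\qquad |\bar v(1)|<\tfrac12. \tag{14}$$

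These conditions are open. By compactness, finitely many inputs serve all such $(q,t,v)$, with their motions in a fixed compact set and with a common margin $\eta_j>0$. The margin means that (14) survives state errors of size at most $\eta_j$ and the replacement of $t$ by any time in $[t,t+\eta_j]\subset[0,\tau)$.

The controller stores a level $j$, initially the least one with $(q(0),0)\in\mathcal K_j$. At an event time $t$, it sets $\lambda=\max\{\lambda_j,|\dot q(t)|\}$, selects an input $\bar u$ for $(q,t,\dot q/\lambda)$, and applies

$$u(t+s/\lambda)=\lambda^2\bar u(s).$$

As a function of $s$, the scaled state $(q,\dot q/\lambda)$ obeys the force-free equations with the extra acceleration $\lambda^{-2}(G+M^{-1}d)$. By Gronwall's inequality, we can fix $\lambda_j\ge1/\eta_j$ so that its deviation from $(\bar q,\bar v)$ stays below $\eta_j$ whenever $|G+M^{-1}d|\le j$.

The next event occurs when the deviation reaches $\eta_j$, which we call an abort, or otherwise at $s=1$. The new level is the least $j'\ge j$ for which $\mathcal K_{j'}$ contains the current position and time, with $j'>j$ required after an abort. By (14) and the margin, $\theta<1$ throughout.

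Suppose that infinitely many events occur before some $T<\tau$. Up to that time $q$ stays in a compact subset of $\Omega$, so $|G+M^{-1}d|$ is bounded. Each abort raises the level, so only finitely many aborts occur. All later events have $\theta<1/2$, and the level is eventually constant. A completed maneuver ends with $|\dot q|<\lambda/2$, so $\lambda$ is eventually nonincreasing. The durations $1/\lambda$ are then bounded below, a contradiction.

For item 2, take a unit vector $\alpha\perp Z_0(q_d)$ and define

$$\zeta(t)=\alpha\cdot\Pi_0(q)\dot q+(\tau-t)\,\alpha\cdot G(q_d).$$

Let $t_j=(1-2^{-j})\tau$. On $[t_j,t_{j+1})$, apply $d=\pm\eta M(q_d)\alpha$ with the sign of $\zeta(t_j)$, choosing either sign if $\zeta(t_j)=0$. Since the controller is nonanticipative, this defines a disturbance recursively. It is admissible for small $\eta$.

If the state converged to $(q_d,0)$, we would have $\dot\zeta=\pm\eta+o(1)$. The sequence $|\zeta(t_j)|$ would then be strictly increasing for large $j$. This contradicts $\zeta\to0$. ∎

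**Remark 2.** The input bound in Definition 1 is finite but cannot be assigned in advance. The constructions use nested fast inputs and may require very large forces. In Theorem 3, the input and velocity need not remain bounded as $t\to\tau$.

The design can be summarized as follows.

**Algorithm 1 (PTC design).**

1. Compute (4). If $Z\ne\mathbb R^n$ at a regular point, Theorem 1 rules out some paths.
2. Otherwise, construct the terminal law and the set $\mathcal T$ of Lemma 6.
3. Use Lemmas 2–4 to steer the initial set along the reference into $\mathcal T$.
4. Smooth the resulting command, choose $\psi$, and apply (9).

## IV. Examples

This section applies the test to a crane, discusses the number of inputs, and shows that the braking bound has the correct order.

### A. Overhead crane

A trolley at $x\in\mathbb R^2$ is driven by two forces and carries a point mass on a rigid massless link of unit length. Let $\vartheta\in[0,\pi/2)$ be the angle from the downward vertical and $\phi$ the azimuth. For $\vartheta>0$, let $w_1$ and $w_2$ be the components of $\dot x$ along and across the horizontal direction of the link. The unactuated momenta are, up to positive factors,

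$$p_1=\dot\vartheta+w_1\cos\vartheta,\qquad p_2=\dot\phi\sin\vartheta+w_2.$$

With gravitational acceleration $g_0$, they satisfy

$$\dot p_1=-g_0\sin\vartheta-\dot\vartheta\,w_1\sin\vartheta+\dot\phi\,p_2\cos\vartheta,$$

$$\dot p_2=-\dot\phi\,(w_1\sin^2\vartheta+p_1\cos\vartheta).$$

On $Z_0=\{p_1=p_2=0\}$, the quadratic part is

$$\sin\vartheta\,(w_1^2\cos\vartheta,\ w_1w_2).$$

Its first component is semidefinite, so this example lies in the gap between the definite and indefinite tests. The closed cone is a half-plane, and (4) gives $Z_1=\{p_1=0\}$.

On $Z_1$, the quadratic part of $\dot p_1$ is

$$w_1^2\sin\vartheta\cos\vartheta+\dot\phi\,p_2\cos\vartheta,$$

in the independent variables $(w_1,\dot\phi,p_2)$. This form is indefinite, so $Z_2=\mathbb R^4$ and Theorem 2 applies. A hanging equilibrium is also an admissible target, because its controllable linearization implies strong accessibility.

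### B. Number of inputs

If $m=1<n$, the cone $\mathcal C_0$ is a ray or a point. Hence $Z=Z_0$ and the test fails. In particular, the planar model of the crane fails although the spatial crane succeeds.

Suppose next that the values of $\beta^0_q$ span a space of the largest possible dimension $m(m+1)/2$ at some point. This requires $n\ge m(m+3)/2$. Near that point, $\mathcal C_0$ is an injective linear image of the cone of positive semidefinite matrices. It is pointed, and the test again fails.

In contrast, successful systems exist whenever $m<n<m(m+3)/2$. Write $q=(x,z)\in\mathbb R^m\times\mathbb R^{n-m}$, and let the components of $H(x)$ be $n-m$ linearly independent trace-free quadratic forms. Take

$$M=\mathbb I,\qquad C=0,\qquad B=\begin{bmatrix}\mathbb I\\ DH(x)\end{bmatrix},$$

with any $g$. The derivative of $\dot z-DH(x)\dot x$ has quadratic part $-2H(\dot x)$. Every nonzero combination of these forms is indefinite, so the cone lies in no half-space and $Z_1=\mathbb R^n$. For these systems, about $\sqrt{2n}$ inputs suffice.

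### C. Sharpness of the braking bound

Let $q=(x,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$, with forces on $x$ and $y$, and let $\mathsf J$ be the rotation by $\pi/2$. Consider the Lagrangian

$$\tfrac12\big(|\dot x|^2+e^{2z_1}\dot y^2+|p|^2\big),\qquad p=\dot z-x_1\dot x_2\,\mathsf Jz.$$

The functions $x(t)$ and $y(t)$ can be prescribed freely. With $\mathbf e_1=(1,0)^T$, the unactuated equation is

$$\dot p=x_1\dot x_2\,\mathsf Jp+e^{2z_1}\dot y^2\,\mathbf e_1.$$

The cone is a ray, so $Z=Z_0$. Condition (10) holds with one $\alpha$ near the origin, and the bounds of Theorem 1 apply there.

Start at $q=0$ with $\dot x=0$, $\dot y=0$ and $|p(0)|=1$. First move $x$ around $O(\rho^{-2})$ circles of radius $O(\rho)$ through the origin, so that $\int x_1\,dx_2=\omega\in[0,4\pi]$. This takes length $O(1/\rho)$. Then move $y$ from rest to rest with $\int\dot y^2dt=s\in[0,2]$. Both maneuvers can be chosen to depend continuously on $(\omega,s)$.

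Let the total duration tend to zero. Since $\mathsf J$ is skew-symmetric, $|z|\le\int|p|\,dt$, and the lengths travelled by $y$ and $z$ tend to zero. The final momentum converges, uniformly in $(\omega,s)$, to

$$e^{\omega\mathsf J}p(0)+s\,\mathbf e_1.$$

This map has a nondegenerate zero in the interior of the parameter rectangle. By Brouwer degree, the actual final momentum also has a zero when the duration is small. The system can therefore stop with excursion $O(\rho)$ and length $O(1/\rho)$. Thus the order of the bound $\rho L\ge c$ is attained, and it cannot be replaced by a lower bound on the excursion alone.

## V. Conclusions

For smooth Euler–Lagrange systems without input limits, recursion (4) decides whether every path between regular configurations can be followed by every deadline with arbitrarily small errors in position and length. When it succeeds, a smooth memoryless feedback does so from bounded sets of initial velocities, avoids fixed obstacles, and rejects bounded matched disturbances of unknown size. When it fails, detours are necessary however large the input is. The corresponding classification with unrestricted path length is not settled here, and the last example shows that braking in that setting involves effects that the recursion does not record.

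## References

[1] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[2] A. Shakouri and N. Assadian, "Prescribed-time control for perturbed Euler-Lagrange systems with obstacle avoidance," arXiv:1910.08529.

[3] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[4] F. Bullo and A. D. Lewis, "Low-order controllability and kinematic reductions for affine connection control systems," *SIAM J. Control Optim.*, vol. 44, 2005.

[5] J. Cortés and S. Martínez, "Characterization of local configuration controllability for a class of mechanical systems," arXiv:math/0009095.

[6] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," *Arch. Ration. Mech. Anal.*, vol. 196, 2010.

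[7] K. Beauchard and E. Pozzoli, "Small-time controllability of affine systems and quadratic Lie brackets," arXiv:2611.02293.

[8] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

[9] B. d'Andréa-Novel, J.-M. Coron, and W. Perruquetti, "Small-time stabilization of nonholonomic or underactuated mechanical systems: the unicycle and the slider examples," arXiv:1905.11132.

[10] M. Barbero-Liñán and M. Sigalotti, "High-order sufficient conditions for configuration tracking of affine connection control systems," *Systems Control Lett.*, vol. 59, 2010.

[11] M. Barbero-Liñán and M. Sigalotti, "New high order sufficient conditions for configuration tracking," arXiv:1501.04026.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] J.-M. Coron, "Linearized control systems and applications to smooth stabilization," *SIAM J. Control Optim.*, vol. 32, pp. 358–386, 1994.

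[14] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[15] V. Komornik, "Rapid boundary stabilization of linear distributed systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[16] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.
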